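\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\DeclareMathOperator{\Log}{Log}

\begin{document}

\title{Necessary and Sufficient Optimality Conditions for Free-Time Variational
Problems with a Combined Caputo Derivative of Variable Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study free-time variational problems whose Lagrangian contains a combined Caputo
derivative of variable order with a nonzero right-sided part. When the optimal time is
interior, the known system of fractional Euler--Lagrange equations is shown to reduce to
two pointwise equations, and second-order conditions without a gap are obtained. For merely
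continuous data, we characterize the global minimizers and compute the optimal value.
The left order may be any continuous function. The right order may be any function that is
uniformly analytic in its first variable, or a generic continuous function. The reduction
fails for some $C^\infty$ orders arbitrarily close to any given constant.

\medskip
\noindent\textbf{Keywords:} fractional calculus of variations; variable order;
free terminal time; sufficient conditions; unique continuation.

\noindent\textbf{AMS Subject Classification:} 26A33; 45E10; 49K05.
\end{abstract}


\section{Introduction}

A combined Caputo derivative is a weighted sum of a left and a right Caputo derivative
\cite{MT}, so its value at a given instant depends on both the past and the future of a
trajectory. Tavares, Almeida and Torres \cite{TAT} introduced a version $\D$ of this operator
on an interval $[a,b]$, with variable orders $\alpha$ (left) and $\beta$ (right). They
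considered the minimization of
$$
\J(x,T)=\int_a^T L\bigl(t,x(t),\D x(t)\bigr)\,dt+\phi(T,x(T)),
$$
with $x(a)$ prescribed and with $T$ and $x(T)$ free. By their main result
\cite[Theorem~3.1]{TAT}, a local minimizer solves one fractional Euler--Lagrange equation on
$[a,T]$ and a second one on $[T,b]$, and satisfies three transversality conditions. An extra
equation outside the interval of integration had appeared before, for constant order, in
\cite{AKP}. The theorem was later extended to constrained, Herglotz, higher-order and delay
problems \cite{TATc,TATh,TATd}; see also the monograph \cite{book}. These extensions again
give first-order necessary conditions in the form of fractional differential equations.
More is known for one-sided derivatives of constant order. There, Legendre conditions
\cite{LT2,BF,YYM1} and a Weierstrass condition \cite{YYM2} have been obtained on a fixed
interval, and free-time problems, including a sufficient condition, are studied in \cite{Alm}.

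In this paper we solve the system of \cite{TAT} and pass from necessary conditions to
characterizations. Suppose that the right derivative has nonzero weight and that $\beta$ has
a uniqueness property, called (U) below. We prove that (U) holds for constant orders, for real
analytic orders, for all continuous orders depending only on the second variable (the form
used in the examples of \cite{TAT}), and for a generic continuous order. We then show that
every local minimizer with $a<T<b$ satisfies
$$
\partial_2L\bigl(t,x(t),\D x(t)\bigr)=0
\quad\text{and}\quad
\partial_3L\bigl(t,x(t),\D x(t)\bigr)=0,\qquad a\le t\le T.
$$
Thus each term of the Euler--Lagrange equation vanishes separately. Moreover, the whole
Hessian of $L(t,\cdot,\cdot)$ is positive semidefinite along the minimizer, whereas a Legendre
condition concerns only one of its entries. The same holds for a $2\times2$ terminal matrix,
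and definiteness of the two matrices is equivalent to quadratic growth. Finally, if $L$ and
$\phi$ are just continuous, then
$$
\inf\J=\inf_{a\le S\le b}\left(\int_a^S\inf_{\R^2}L(t,\cdot,\cdot)\,dt
+\inf_{\R}\phi(S,\cdot)\right),
$$
and the global minimizers with $T>a$ are exactly the pairs that realize all the infima on
the right.

The reason is that the part of $x$ on $(T,b]$ acts as a control that carries no cost and
can bring $\D x$ close to any continuous function on $[a,T]$. Approximation results of this
kind were discovered by Dipierro, Savin and Valdinoci for the fractional Laplacian
\cite{DSV}, and are known for Caputo derivatives of constant order \cite{Bucur,CDV}. We take
from Ghosh, Salo and Uhlmann \cite{GSU} the idea of deducing approximation from uniqueness
by the Hahn--Banach theorem. The main difficulty is the uniqueness itself, since a kernel of
variable order is not of convolution type. Our proof is related to the branch-cut arguments
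of \cite{GFR} and to the separation of distinct constant orders in \cite{FL}. Its last step
is Abel's reduction to a Volterra equation of the second kind, which was adapted to
differentiable variable exponents by Zheng \cite{Zheng}. Here a monodromy argument makes this
reduction possible without any smoothness in the second variable.

Section~\ref{sec:FC} contains the definitions, together with the uniqueness and approximation
theorems. In Section~\ref{sec:main} we first give an integral form of the necessary
conditions, valid for all orders and weights (Theorem~\ref{thm:integral}), and then prove the
main results (Theorems~\ref{thm:first}, \ref{thm:second} and~\ref{thm:global}). Terminal
constraints are the subject of Section~\ref{sec:cases}. The examples of Section~\ref{sec:ex}
apply the results and show that their hypotheses cannot be dropped.


\section{Fractional calculus of variable order}
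\label{sec:FC}

By an \emph{order} we mean a continuous function from $[a,b]^2$ to $(0,1)$. To an order
$\alpha$ we associate the kernel
$$
\kappa_\alpha(t,s)=\frac{(t-s)^{-\alpha(t,s)}}{\Gamma(1-\alpha(t,s))},\qquad a\le s<t\le b.
$$
The symbol $\partial_i$ stands for differentiation in the $i$th argument, and $C$ for a
constant that may change from line to line.

\begin{definition}[see \cite{TAT}]
Given orders $\alpha,\beta$ and weights $\gamma=(\gamma_1,\gamma_2)\in[0,1]^2$, the combined
Caputo derivative $\D={}^CD_\gamma^{\alpha(\cdot,\cdot),\beta(\cdot,\cdot)}$ of
$x\in C^1[a,b]$ is
$$
\D x(t)=\int_a^bk(t,s)x'(s)\,ds,\qquad
k(t,s)=\begin{cases}\gamma_1\kappa_\alpha(t,s),&s<t,\\
-\gamma_2\kappa_\beta(s,t),&s>t.\end{cases}
$$
\end{definition}

The kernel $k$ is continuous off the diagonal and, for some $m\in(0,1)$,
\begin{equation}
\label{eq:k}
|k(t,s)|\le C|t-s|^{-m}.
\end{equation}
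Hence, integrating $k$ in either variable against a bounded measurable function gives a
continuous function of the other variable. Indeed, a continuous cut-off of $k$ within distance
$\delta$ of the diagonal causes a uniform error $O(\delta^{1-m})$. In particular,
$\D x\in C[a,b]$ for all $x\in C^1[a,b]$. For $p\in C[a,T]$ and $h\in C^1[a,b]$, Fubini's
theorem gives
\begin{equation}
\label{eq:fubini}
\int_a^Tp(t)\D h(t)\,dt=\int_a^bP(s)h'(s)\,ds,\qquad
P(s):=\int_a^Tk(t,s)p(t)\,dt,
\end{equation}
and $P\in C[a,b]$.

\begin{definition}
An order $\beta$ has \emph{property} (U) if, for every $T\in(a,b)$, the only finite signed
Borel measure $\mu$ on $[a,T]$ such that
\begin{equation}
\label{eq:U}
\int_{[a,T]}\kappa_\beta(s,t)\,d\mu(t)=0\quad\text{for all }s\in(T,b)
\end{equation}
is $\mu=0$.
\end{definition}

\begin{theorem}
\label{thm:U}
\begin{enumerate}
\item[(a)] Let $\beta$ be an order. Suppose that, for some open set $U\subset\mathbb{C}$
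containing $[a,b]$, it extends to a continuous function $B:U\times[a,b]\to\mathbb{C}$ that is
holomorphic in the first variable. Then $\beta$ has property {\rm(U)}. This applies to all
real analytic orders and to all orders that depend only on the second variable.
\item[(b)] The orders with property {\rm(U)} form a dense $G_\delta$ subset of the space of
all orders, for the uniform norm.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) After shrinking $U$, we may assume that $U$ is convex, that $B$ is bounded, and that
$0<m_0\le\operatorname{Re}B\le m_1<1$. By Cauchy's formula, $\partial_1\beta$ is continuous on
$[a,b]^2$. Let $\mu$ satisfy \eqref{eq:U}.

\emph{Step 1: continuation around $[a,T]$.} The open set $\Omega=U\setminus(-\infty,T]$ is
star-shaped with respect to $b$, and $U_-=\{z\in U:\operatorname{Re}z<a\}$ is convex.
Let $\Log$ be the principal logarithm. For $n\in\mathbb{Z}$, define the holomorphic functions
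\begin{align*}
F_n(z)&=\int_{[a,T]}\frac{e^{2n\pi iB(z,t)}}{\Gamma(1-B(z,t))}\,
e^{-B(z,t)\Log(z-t)}\,d\mu(t),&&z\in\Omega,\\
G_n(z)&=\int_{[a,T]}\frac{e^{(2n-1)\pi iB(z,t)}}{\Gamma(1-B(z,t))}\,
e^{-B(z,t)\Log(t-z)}\,d\mu(t),&&z\in U_-.
\end{align*}
We have $\Log(z-t)=\Log(t-z)\pm i\pi$ when $\pm\operatorname{Im}z>0$. Therefore $G_n=F_n$ on
the upper half of $U_-$, and $G_n=F_{n-1}$ on the lower half. By the identity theorem,
$F_n\equiv0$ if and only if $F_{n-1}\equiv0$. Since $F_0$ vanishes on $(T,b)$, all the $F_n$
vanish identically.

\emph{Step 2: the jump across $[a,T]$.} By Tonelli's theorem, the set $E$ of those
$s\in(a,T)$ for which $\int|s-t|^{-m_1}\,d|\mu|(t)<\infty$ has full Lebesgue measure in
$(a,T)$. Fix $s\in E$, and note that $|\mu|(\{s\})=0$. The integrand of $F_n(s\pm i\e)$ is
bounded by $C_n(1+|s-t|^{-m_1})$, so we may let $\e\downarrow0$ under the integral sign.
In the difference of the two limits, the contributions from $t<s$ cancel, and we obtain
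$$
\int_{(s,T]}e^{2n\pi i\beta(s,t)}\,\frac{\sin(\pi\beta(s,t))}{\Gamma(1-\beta(s,t))}\,
(t-s)^{-\beta(s,t)}\,d\mu(t)=0,\qquad n\in\mathbb{Z}.
$$
Because $[m_0,m_1]\subset(0,1)$, the functions $\lambda\mapsto e^{2n\pi i\lambda}$ span a dense
subspace of $C([m_0,m_1];\mathbb{C})$, and $\sin(\pi\lambda)/\Gamma(1-\lambda)$ has no zero
in $[m_0,m_1]$. It follows that
\begin{equation}
\label{eq:sep}
\int_{(s,T]}g(\beta(s,t))\,(t-s)^{-\beta(s,t)}\,d\mu(t)=0
\quad\text{for all }s\in E\text{ and }g\in C[m_0,m_1].
\end{equation}

\emph{Step 3: a Volterra equation.} The set $E$ does not depend on $g$, so in \eqref{eq:sep}
we may let $g$ depend on $s$. Fix $r\in[a,T)$. For $s\in E\cap(r,T)$, take
$g(\lambda)=\pi^{-1}\sin(\pi\lambda)(s-r)^{\lambda-1}$, and integrate in $s$.
Interchanging the integrals and substituting $s=r+\theta(t-r)$, we get
\begin{equation}
\label{eq:M}
\int_{(r,T]}M(r,t)\,d\mu(t)=0,\qquad
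M(r,t):=\int_0^1W\bigl(\theta,\beta(r+\theta(t-r),t)\bigr)\,d\theta,
\end{equation}
where
$$
W(\theta,\lambda)=\frac{\sin(\pi\lambda)}{\pi}\,\theta^{\lambda-1}(1-\theta)^{-\lambda}.
$$
For $\lambda\in[m_0,m_1]$, both $|W|$ and $|\partial_2W|$ are bounded by the integrable function
$$
C\,\theta^{m_0-1}(1-\theta)^{-m_1}\bigl(1+|\log\theta|+|\log(1-\theta)|\bigr).
$$
This justifies the interchange, and shows that $M$ and $\partial_1M$ are continuous for
$a\le r\le t\le T$. Euler's reflection formula gives $M(t,t)=1$. Thus
$M(r,t)=1-\int_r^t\partial_1M(\rho,t)\,d\rho$, and \eqref{eq:M} becomes
$$
\mu((r,T])=\int_r^Tq(\rho)\,d\rho,\qquad
q(\rho):=\int_{(\rho,T]}\partial_1M(\rho,t)\,d\mu(t).
$$
As this holds for all $r\in[a,T)$, the bounded function $q$ is a density of $\mu$ on $(a,T]$.
Consequently $|q(\rho)|\le C\int_\rho^T|q(t)|\,dt$, and $q=0$ by Gronwall's inequality.
So $\mu$ is a multiple of the Dirac mass at $a$. Since $\kappa_\beta>0$, \eqref{eq:U} forces
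$\mu=0$.

(b) If \eqref{eq:U} has only the zero solution for some $T$, the same is true for every
smaller $T$. It therefore suffices to test (U) along a sequence $T_j\uparrow b$. By the
Hahn--Banach and Riesz theorems, uniqueness for $T_j$ means that the functions
$\kappa_\beta(s,\cdot)$, $T_j<s<b$, span a dense subspace of $C[a,T_j]$. Let $(f_{jl})_l$ be a
dense sequence in $C[a,T_j]$. Let $O_{jln}$ be the set of orders for which some finite linear
combination of these functions lies at distance less than $1/n$ from $f_{jl}$. Each $O_{jln}$
is open, and their intersection is the set of orders with property (U). By (a), this set
contains all polynomial orders, so it is dense.
\end{proof}

Property (U) allows a function and its combined derivative to be prescribed independently on
$[a,T]$, up to a small error.

\begin{theorem}
\label{thm:runge}
Let $\gamma_2>0$, let $\beta$ have property {\rm(U)}, and let $a<T<b$. For any $f\in C^1[a,T]$,
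$w\in C[a,T]$ and $\e>0$, there is $h\in C^1[a,b]$ such that $h=f$ and $|\D h-w|<\e$ on $[a,T]$.
\end{theorem}

\begin{proof}
For $u\in C_c(T,b)$, the function $h_u(t)=\int_a^tu(s)\,ds$ vanishes on $[a,T]$, and
$$
\D h_u(t)=-\gamma_2\int_T^b\kappa_\beta(s,t)u(s)\,ds,\qquad a\le t\le T.
$$
The left side of \eqref{eq:U} is continuous in $s\in(T,b)$. Hence, by Fubini's theorem, a
measure on $[a,T]$ that annihilates all the $\D h_u$ satisfies \eqref{eq:U}, and so is zero.
The functions $\D h_u$ therefore form a dense subspace of $C[a,T]$. Extend $f$ to
$\tilde f\in C^1[a,b]$, choose $u$ so that $\D h_u$ is within $\e$ of $w-\D\tilde f$ on $[a,T]$,
and put $h=\tilde f+h_u$.
\end{proof}


\section{Necessary and sufficient optimality conditions}
\label{sec:main}

Let $L:[a,b]\times\R^2\to\R$ and $\phi:[a,b]\times\R\to\R$ be continuous, and fix $x_a\in\R$.
A pair $(x,T)\in C^1[a,b]\times[a,b]$ is \emph{admissible} if $x(a)=x_a$. With the abbreviation
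$[x](t)=(t,x(t),\D x(t))$, the problem is to minimize
\begin{equation}
\label{eq:J}
\J(x,T)=\int_a^TL[x](t)\,dt+\phi(T,x(T))
\end{equation}
among admissible pairs.

\begin{definition}[see \cite{TAT}]
\label{def:local}
An admissible pair $(x,T)$ is a \emph{local minimizer} if $\J(x,T)\le\J(y,S)$ for all
admissible $(y,S)$ sufficiently close to $(x,T)$ in the distance
$$
\max_{[a,b]}|y-x|+\max_{[a,b]}|\D y-\D x|+|S-T|.
$$
\end{definition}

We begin with a version of \cite[Theorem~3.1]{TAT} of du Bois-Reymond type (compare
\cite{LT1,YYM1} for constant order). It does not require any fractional derivative of
$\partial_3L[x]$ to exist, and it covers the endpoint $T=b$.

\begin{theorem}
\label{thm:integral}
Let the orders and weights be arbitrary. Assume that $\partial_2L$ and $\partial_3L$ exist and
are continuous, and that $\phi$ is of class $C^1$. If $(x,T)$ is a local minimizer of
\eqref{eq:J} with $a<T\le b$, then
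\begin{equation}
\label{eq:EL}
\int_a^Tk(t,s)\,\partial_3L[x](t)\,dt+\int_{\min\{s,T\}}^T\partial_2L[x](t)\,dt=0,
\qquad a\le s\le b.
\end{equation}
Furthermore, $\partial_2\phi(T,x(T))=0$ and $L[x](T)+\partial_1\phi(T,x(T))\le0$, with equality
if $T<b$.
\end{theorem}

\begin{proof}
Put $p=\partial_3L[x]$ and $d=\partial_2\phi(T,x(T))$, and let $P$ be as in \eqref{eq:fubini}.
For $h\in C^1[a,b]$ with $h(a)=0$, the derivative of $\J(x+\e h,T)$ at $\e=0$ vanishes:
\begin{equation}
\label{eq:var}
\int_a^T\bigl(\partial_2L[x]\,h+p\,\D h\bigr)\,dt+d\,h(T)=0.
\end{equation}
Write $h(t)=\int_a^th'(s)\,ds$ and use Fubini's theorem. Since $h'\in C[a,b]$ is arbitrary,
$$
P(s)+\int_s^T\partial_2L[x]\,dt+d=0\quad(a<s<T),\qquad P(s)=0\quad(T<s<b).
$$
If $T<b$, the continuity of $P$ at $T$ gives $d=0$.

If $T=b$, fix $\chi\in C_c^1(-1,1)$ with $\chi(0)=1$, and set
$h_\delta(t)=\chi((t-b+\delta)/\delta)$ for small $\delta>0$. From \eqref{eq:k},
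$$
\max_{[a,b]}|\D h_\delta|\le C\delta^{-m},\qquad
\int_a^b|\D h_\delta|\,dt\le C\int_a^b|h_\delta'|\,ds\le C.
$$
Take $\e=\pm\delta^{m'}$ with $m<m'<1$. As $\delta\to0$, we have $\delta=o(|\e|)$, and
$(x+\e h_\delta,b-\delta)$ tends to $(x,b)$ in the distance of Definition~\ref{def:local}.
Since $h_\delta(b)=0$, equation \eqref{eq:var} and the uniform continuity of
$\partial_2L,\partial_3L$ on compact sets give
$\int_a^b(L[x+\e h_\delta]-L[x])\,dt=o(|\e|)$. Removing $[b-\delta,b]$ from the interval of
integration changes the integral by $O(\delta)$. Therefore
$$
0\le\J(x+\e h_\delta,b-\delta)-\J(x,b)=\e d+o(|\e|).
$$
Both signs of $\e$ are allowed, so again $d=0$.

Equation \eqref{eq:EL} now follows by continuity. The derivative of $S\mapsto\J(x,S)$ at $T$ is
$L[x](T)+\partial_1\phi(T,x(T))+d\,x'(T)$, which gives the last assertion.
\end{proof}

When the fractional derivatives involved exist, differentiating \eqref{eq:EL} on $(a,T)$ and on
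$(T,b)$ yields the two Euler--Lagrange equations of \cite{TAT}. For $T<b$, evaluating
\eqref{eq:EL} at $s=b$ yields the third transversality condition there. Our first main result
solves this system.

\begin{theorem}
\label{thm:first}
Let $\gamma_2>0$, let $\beta$ have property {\rm(U)}, and let $L,\phi$ be as in
Theorem~\ref{thm:integral}. If $(x,T)$ is a local minimizer of \eqref{eq:J} with $a<T<b$, then
\begin{equation}
\label{eq:static}
\partial_2L[x](t)=0\quad\text{and}\quad\partial_3L[x](t)=0\qquad\text{for all }t\in[a,T],
\end{equation}
and
\begin{equation}
\label{eq:trans}
\partial_2\phi(T,x(T))=0,\qquad L[x](T)+\partial_1\phi(T,x(T))=0.
\end{equation}
\end{theorem}

\begin{proof}
For $s\in(T,b)$, equation \eqref{eq:EL} is \eqref{eq:U} with $d\mu=\partial_3L[x]\,dt$. Hence
$\partial_3L[x]=0$ on $[a,T]$. Then \eqref{eq:EL} reads $\int_s^T\partial_2L[x]\,dt=0$ for all
$s\in[a,T]$, so $\partial_2L[x]=0$ as well. Conditions \eqref{eq:trans} are part of
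Theorem~\ref{thm:integral}.
\end{proof}

For the second-order conditions we need the matrices
$$
H(t)=\begin{pmatrix}\partial_{22}L[x](t)&\partial_{23}L[x](t)\\
\partial_{23}L[x](t)&\partial_{33}L[x](t)\end{pmatrix},\qquad
\Theta=\begin{pmatrix}\partial_1L[x](T)+\partial_{11}\phi&\partial_{12}\phi\\
\partial_{12}\phi&\partial_{22}\phi\end{pmatrix},
$$
where the derivatives of $\phi$ are evaluated at $(T,x(T))$. We write $Q(A;\xi,\eta)$ for the
quadratic form of a symmetric matrix $A$ at the vector $(\xi,\eta)$. We say that $\J$ has
\emph{quadratic growth} at $(x,T)$ if there is $c>0$ such that
\begin{multline}
\label{eq:growth}
\J(y,S)-\J(x,T)\ge\frac c2\biggl(\int_a^{\min\{S,T\}}
\bigl(|y-x|^2+|\D y-\D x|^2\bigr)\,dt\\
+|S-T|^2+|y(S)-x(T)|^2\biggr)
\end{multline}
for all admissible $(y,S)$ sufficiently close to $(x,T)$.

\begin{theorem}
\label{thm:second}
Let $\gamma_2>0$, let $\beta$ have property {\rm(U)}, and let $L,\phi$ be of class $C^2$.
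Let $(x,T)$ be admissible, with $a<T<b$.
\begin{enumerate}
\item[(a)] If $(x,T)$ is a local minimizer, then $\Theta$ and all the matrices $H(t)$,
$t\in[a,T]$, are positive semidefinite.
\item[(b)] The functional $\J$ has quadratic growth at $(x,T)$ if and only if
\eqref{eq:static} and \eqref{eq:trans} hold and $\Theta$ and all the matrices $H(t)$,
$t\in[a,T]$, are positive definite.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:first}, we may assume \eqref{eq:static} and \eqref{eq:trans} throughout.
Write $v=\D x$, $L_0=L[x](T)$ and $L_1=\partial_1L[x](T)$.

\emph{Step 1: expansion at the terminal time.} Although $v$ is only known to be continuous,
we claim that
\begin{equation}
\label{eq:left}
L[x](t)=L_0+L_1(t-T)+o(T-t)\qquad\text{as }t\uparrow T.
\end{equation}
Every $w$ between $v(t)$ and $v(T)$ equals $v(t')$ for some $t'\in[t,T]$. So, by
\eqref{eq:static},
$$
|\partial_3L(T,x(T),w)|=|\partial_3L(T,x(T),w)-\partial_3L(t',x(t'),w)|\le C(T-t).
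$$
Thus $|L(T,x(T),v(t))-L_0|\le C(T-t)|v(t)-v(T)|=o(T-t)$. On the other hand, apply the mean
value theorem to $s\mapsto L(s,x(s),v(t))$. Since $\partial_2L[x](T)=0$, this gives
$L[x](t)-L(T,x(T),v(t))=L_1(t-T)+o(T-t)$, and \eqref{eq:left} follows.

Define
$$
R(S,\xi)=L_0(S-T)+\tfrac12L_1(S-T)^2+\phi(S,\xi)-\phi(T,x(T)).
$$
By \eqref{eq:trans} and Taylor's formula,
\begin{equation}
\label{eq:R}
R(S,\xi)=\tfrac12Q\bigl(\Theta;S-T,\xi-x(T)\bigr)+o\bigl(|S-T|^2+|\xi-x(T)|^2\bigr).
\end{equation}
By \eqref{eq:left}, for $S\le T$ we have
\begin{equation}
\label{eq:split}
\J(y,S)-\J(x,T)=\int_a^S(L[y]-L[x])\,dt+R(S,y(S))+o(|S-T|^2),
\end{equation}
where the last term does not depend on $y$.

\emph{Step 2: necessity.} Suppose that \eqref{eq:growth} holds with some $c\ge0$; the case
$c=0$ is local minimality. Take $y=x+\e h$ and $S=T+\e\tau$, with $h(a)=0$ and $\tau\le0$.
Divide by $\e^2$ and let $\e\downarrow0$. From \eqref{eq:static}, \eqref{eq:R} and
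\eqref{eq:split} we obtain
\begin{equation}
\label{eq:form}
\int_a^TQ\bigl(H(t)-cI;f(t),w(t)\bigr)\,dt+Q\bigl(\Theta-cI;\tau,f(T)+\tau x'(T)\bigr)\ge0
\end{equation}
for $(f,w)=(h,\D h)$. By Theorem~\ref{thm:runge}, inequality \eqref{eq:form} extends to all
$f\in C^1[a,T]$ with $f(a)=0$ and all $w\in C[a,T]$.

First choose $\tau=0$ and $(f,w)=(\xi\chi,\eta\chi)$, with $\chi\in C_c^1(a,T)$ arbitrary.
Since $H$ is continuous, $H(t)-cI$ is positive semidefinite for all $t\in[a,T]$. Next choose
$w=0$ and
$$
f(t)=\bigl(\zeta-\tau x'(T)\bigr)\Bigl(\frac{t-a}{T-a}\Bigr)^n,
$$
and let $n\to\infty$. We get $Q(\Theta-cI;\tau,\zeta)\ge0$ for all $\tau\le0$ and $\zeta\in\R$.
A quadratic form is even, so $\Theta-cI$ is positive semidefinite. This proves (a) and the
necessity in (b).

\emph{Step 3: sufficiency.} Suppose that the matrices are positive definite, and let
$z(t)=(x(t),v(t))$. By \eqref{eq:static} and compactness, there are $c_1,\rho>0$ such that
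\begin{equation}
\label{eq:tube}
L(t,z)\ge L[x](t)+c_1|z-z(t)|^2\qquad\text{if }t\in[a,T]\text{ and }|z-z(t)|\le\rho.
\end{equation}
Now let $t>T$ and $|z-z(T)|\le\rho$. Since $\partial_1L$ is locally Lipschitz,
\begin{align*}
L(t,z)&\ge L_0+c_1|z-z(T)|^2+L_1(t-T)-C(t-T)\bigl(t-T+|z-z(T)|\bigr)\\
&\ge L_0+L_1(t-T)-C(t-T)^2,
\end{align*}
by Young's inequality. Use \eqref{eq:tube} together with \eqref{eq:split} if $S\le T$, and
together with the last estimate if $S>T$. In both cases, for $(y,S)$ close to $(x,T)$,
$$
\J(y,S)-\J(x,T)\ge c_1\int_a^{\min\{S,T\}}\bigl(|y-x|^2+|\D y-\D x|^2\bigr)\,dt
+R(S,y(S))+o(|S-T|^2).
$$
As $\Theta$ is positive definite, \eqref{eq:growth} follows from \eqref{eq:R}.
\end{proof}

As in finite dimensions, second derivatives cannot decide the degenerate cases. However, we
obtain a full characterization, with no differentiability or convexity, for global minimizers,
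and also when closeness is measured only on the interval of integration.

\begin{definition}
Let $(x,T)$ be admissible and let $r\in(0,\infty]$. Put $I_r=\{S\in[a,b]:|S-T|<r\}$. Let
$\mathcal{A}_r(S)$ be the set of $y\in C^1[a,b]$ such that $y(a)=x_a$ and such that $|y-x|<r$
and $|\D y-\D x|<r$ on $[a,S]$. We call $(x,T)$ an \emph{$r$-minimizer} if
$\J(x,T)\le\J(y,S)$ whenever $S\in I_r$ and $y\in\mathcal{A}_r(S)$.
\end{definition}

The $\infty$-minimizers are the global minimizers, and every $r$-minimizer is a local minimizer.
Step~3 above uses closeness only on $[a,S]$, so the pairs described in
Theorem~\ref{thm:second}(b) are $r$-minimizers for small $r$. Define
\begin{gather*}
\ell_r(t)=\inf_{|\xi|,|\eta|<r}L\bigl(t,x(t)+\xi,\D x(t)+\eta\bigr),\qquad
\varphi_r(t)=\inf_{|\xi|<r}\phi(t,x(t)+\xi),\\
V_r(S)=\int_a^S\ell_r(t)\,dt+\varphi_r(S).
\end{gather*}
As infima of continuous functions, $\ell_r$ and $\varphi_r$ are upper semicontinuous and
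bounded above. Hence $V_r$ is well defined, with values in $[-\infty,\infty)$. Note that
$V_\infty$ depends only on $L$ and $\phi$, and not on $x$, $x_a$, the orders or the weights.

\begin{theorem}
\label{thm:global}
Let $\gamma_2>0$, let $\beta$ have property {\rm(U)}, and let $L,\phi$ be continuous. Then
$$
\inf\J=\inf_{a\le S\le b}V_\infty(S).
$$
For $r\in(0,\infty]$, an admissible pair $(x,T)$ with $a<T\le b$ is an $r$-minimizer if and
only if
\begin{equation}
\label{eq:iff}
\begin{cases}
L[x](t)=\ell_r(t)&\text{for all }t\in[a,T],\\
\phi(T,x(T))=\varphi_r(T),&\\
V_r(T)\le V_r(S)&\text{for all }S\in I_r.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Clearly $\J(y,S)\ge V_r(S)$ for all $S\in[a,b]$ and $y\in\mathcal{A}_r(S)$. We show that
\begin{equation}
\label{eq:relax}
\inf_{y\in\mathcal{A}_r(S)}\J(y,S)=V_r(S),\qquad a<S<b.
\end{equation}
The argument combines Theorem~\ref{thm:runge} with the standard interchange of infimum and
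integral. For $q=(q_1,q_2)$, let $\Phi(t,q)=L(t,x(t)+q_1,\D x(t)+q_2)$. Fix $\xi\in(-r,r)$ and
a real number $A>\int_a^S\ell_r\,dt$. Let $(q^j)$ be a dense sequence in $(-r,r)^2$. The
continuous functions $\min_{j\le N}\Phi(\cdot,q^j)$ decrease to $\ell_r$, so one of them has
integral less than $A$ over $[a,S]$. By uniform continuity, there is a step function $q$, with
values among $q^1,\dots,q^N$, such that $\int_a^S\Phi(t,q(t))\,dt<A$.

Let $K\subset(-r,r)^2$ be the convex hull of $q^1,\dots,q^N$, $(0,0)$ and $(\xi,0)$. Changing
$q$ on sufficiently short intervals around its jumps and at the endpoints, we obtain a smooth
map $(f,w):[a,S]\to K$ such that
$$
f(a)=0,\qquad f(S)=\xi,\qquad\int_a^S\Phi\bigl(t,(f(t),w(t))\bigr)\,dt<A.
$$
Apply Theorem~\ref{thm:runge} on $[a,S]$. Since $K$ is compact, for small $\e$ the function
$y=x+h$ belongs to $\mathcal{A}_r(S)$ and satisfies $\J(y,S)<A+\phi(S,x(S)+\xi)$. This proves
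\eqref{eq:relax}.

By Fatou's lemma and the upper semicontinuity of $\varphi_r$, the function $V_r$ is upper
semicontinuous on $[a,b]$. Its infimum over $I_r$ therefore equals its infimum over
$I_r\cap(a,b)$. Consequently,
$$
\inf\{\J(y,S):S\in I_r,\ y\in\mathcal{A}_r(S)\}=\inf_{I_r}V_r.
$$
For $r=\infty$ this is the first assertion.

Since $\J(x,T)\ge V_r(T)\ge\inf_{I_r}V_r$, the pair $(x,T)$ is an $r$-minimizer exactly when
both inequalities are equalities. Equality in the second is the last line of \eqref{eq:iff}.
Equality in the first means that $\phi(T,x(T))=\varphi_r(T)$ and that $L[x]=\ell_r$ almost
everywhere on $[a,T]$. In that case, for each $q\in(-r,r)^2$, the inequality
$L[x](t)\le\Phi(t,q)$ extends to all $t\in[a,T]$ by continuity. So $L[x]=\ell_r$ everywhere on
$[a,T]$.
\end{proof}


\section{Particular cases}
\label{sec:cases}

We turn to the three terminal constraints considered in \cite[Section~4]{TAT}. Let the data be
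as in Theorem~\ref{thm:first}, and let $(x,T)$, with $a<T<b$, be a local minimizer of the
constrained problem. In each case, the variations with $h(a)=h(T)=0$ and with $T$ unchanged
are admissible. By Theorem~\ref{thm:runge}, the vanishing of the first variation gives
$$
\int_a^T\bigl(\partial_2L[x]\,f+\partial_3L[x]\,w\bigr)\,dt=0
\qquad\text{for all }f\in C_c^1(a,T),\ w\in C[a,T].
$$
So \eqref{eq:static} still holds. If $L$ is of class $C^2$, the same variations show that
$H(t)$ is positive semidefinite on $[a,T]$. It remains to find the transversality conditions.

\subsection{Vertical terminal line}

Here $T$ is fixed and $x(T)$ is free. Equations \eqref{eq:var} and \eqref{eq:static} give
$$
\partial_2\phi(T,x(T))=0.
$$
By \eqref{eq:relax}, the optimal value is $V_\infty(T)$. The global minimizers are therefore
characterized by the first two lines of \eqref{eq:iff}, with $r=\infty$.

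\subsection{Horizontal terminal line}

Here $T$ is free and $x(T)$ equals a given number $x_*$. For $S$ near $T$, put
$$
y_S(t)=x(t)+\frac{t-a}{S-a}\bigl(x_*-x(S)\bigr).
$$
The pairs $(y_S,S)$ satisfy the constraint, and $y_T=x$. We differentiate $\J(y_S,S)$ at $S=T$.
By \eqref{eq:static}, the variation of the integrand contributes nothing, and hence
$$
L[x](T)+\partial_1\phi(T,x_*)=0.
$$

\subsection{Terminal curve}

Suppose that $x(T)=\psi(T)$ for a given $\psi\in C^1[a,b]$. The same computation, with $\psi(S)$
in place of $x_*$, leads to
$$
L[x](T)+\partial_1\phi(T,\psi(T))+\partial_2\phi(T,\psi(T))\,\psi'(T)=0.
$$


\section{Examples}
\label{sec:ex}

In all the examples, $\phi=0$ and $x_a=0$. In the first two, $\gamma_2>0$ and $\beta$ has
property (U). The last two show that the hypotheses of Theorem~\ref{thm:first} cannot be
omitted.

\medskip
\noindent\emph{Example 1.} Let $L(t,x,v)=t-T_*+v^2-\omega^2x^2$, where $a<T_*<b$ and
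$\omega\ne0$. The pair $(0,T_*)$ satisfies all the conditions of \cite[Theorem~3.1]{TAT}, and
also the strict Legendre condition $\partial_{33}L>0$. But $H$ is indefinite. By
Theorem~\ref{thm:second}, there is no local minimizer with $a<T<b$, however small $|\omega|$
and $T_*-a$ may be. In fact, \eqref{eq:relax} gives $\inf_y\J(y,S)=-\infty$ for every
$S\in(a,b)$.

\medskip
\noindent\emph{Example 2.} The two Lagrangians of \cite[Section~5]{TAT} have the form
$$
L(t,x,v)=c(t)+(v-g(t))^n,\qquad n=2,3,
$$
and local minimality is left undecided there for $n=3$. Let $c$ and $g$ be any continuous
functions. For $n=2$, Theorem~\ref{thm:global} shows that $(x,T)$, with $T>a$, is a global
minimizer if and only if $\D x=g$ on $[a,T]$ and $T$ minimizes $S\mapsto\int_a^Sc\,dt$.
For $n=3$, there is no local minimizer with $a<T<b$. Indeed, \eqref{eq:static} would give
$\D x=g$ on $[a,T]$. By Theorem~\ref{thm:runge}, there is $h$ with $h(a)=0$ and $\D h<0$ on
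$[a,T]$. Then $\J(x+\e h,T)-\J(x,T)=\e^3\int_a^T(\D h)^3\,dt<0$ for all $\e>0$.

\medskip
\noindent\emph{Example 3.} Let $\alpha$ be constant, let $\beta_0\in(0,1)$, and let $a<T<b$.
We construct smooth orders $\beta$, arbitrarily close to $\beta_0$ in $C^\infty([a,b]^2)$, for
which \eqref{eq:static} fails at a global minimizer. The Lagrangian will be smooth and strictly
convex in $(x,v)$. In particular, analyticity cannot be replaced by smoothness in
Theorem~\ref{thm:U}(a).

Fix $a<t_0<T_1<T_2<T$. For $s\in[T_1,b]$, write $w=1/(s-t_0)$, and let $[w_1,w_2]$ be the
range of $w$. For $p\in C_c^\infty(a,T_1)$ and $g\in C^\infty[0,w_2]$, define on
$[T_1,b]\times(0,1)$
\begin{align*}
F_p(s,\lambda)&=\int_a^{T_1}(s-t)^{-\lambda}p(t)\,dt,\\
G_g(s,\lambda)&=\frac{w^\lambda}{\Gamma(\lambda)\Gamma(\beta_0+1-\lambda)}
\int_0^1\theta^{\lambda-1}(1-\theta)^{\beta_0-\lambda}
\bigl(\beta_0g(\theta w)+\theta w\,g'(\theta w)\bigr)\,d\theta.
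\end{align*}
Below, convergence means uniform convergence of all derivatives on compact sets.
For $g(u)=u^n$, the Beta integral gives
$$
G_g(s,\lambda)=\frac{\Gamma(\lambda+n)\,w^{\lambda+n}}{\Gamma(\beta_0+n)\Gamma(\lambda)}
=\frac{1}{\Gamma(\beta_0+n)}\,\frac{\partial^n}{\partial t^n}(s-t)^{-\lambda}\Big|_{t=t_0}.
$$
This is a limit of functions $F_p$, with $p$ a multiple of the $n$th derivative of a mollifier
centred at $t_0$. The map $g\mapsto G_g$ is linear and continuous, and polynomials are dense in
$C^\infty[0,w_2]$. So every $G_g$ is the limit of a sequence $F_{p_j}$.

Choose a nonzero $g\ge0$ with compact support in $(0,w_1)$. After an integration by parts, the
integral in $G_g$ equals
$$
(\beta_0-\lambda)\int_0^1\theta^{\lambda-1}(1-\theta)^{\beta_0-\lambda-1}g(\theta w)\,d\theta.
$$
Thus $G_g$ is the product of $\beta_0-\lambda$ and a positive smooth function. For large $j$ we
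then have $p_j\ne0$, and $F_{p_j}(s,\cdot)$ has exactly one zero $\lambda_j(s)$ near $\beta_0$
for each $s\in[T_1,b]$. By the implicit function theorem, $\lambda_j$ is smooth and
$\lambda_j\to\beta_0$ in $C^\infty[T_1,b]$. Let $\chi$ be a smooth function equal to $0$ near
$[a,T_1]$ and to $1$ on $[T_2,b]$. Fix a large $j$, and put
$$
p=p_j,\qquad\beta(s,t)=\beta(s)=\beta_0+\chi(s)\bigl(\lambda_j(s)-\beta_0\bigr).
$$
With $p$ extended by zero, the function $P$ of \eqref{eq:fubini} is
$$
P(s)=\gamma_1\int_0^{b-a}\frac{u^{-\alpha}\,p(s+u)}{\Gamma(1-\alpha)}\,du
-\gamma_2\int_0^{b-a}\frac{u^{-\beta(s)}\,p(s-u)}{\Gamma(1-\beta(s))}\,du.
$$
It is smooth on $[a,b]$ and, by construction, vanishes on $[T_2,b]$. If $y(a)=0$ and
$S\ge T_2$, then \eqref{eq:fubini} gives
$\int_a^S(p\,\D y+P'y)\,dt=\int_a^b(Py)'\,dt=0$.

Now take
$$
L(t,x,v)=2N(t-T)+p(t)v+P'(t)x+x^2+v^2,\qquad N>0.
$$
Then
$$
\J(y,S)-\J(0,T)=N(S-T)^2+\int_a^S\bigl(p\,\D y+P'y+y^2+(\D y)^2\bigr)\,dt.
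$$
This is nonnegative for $S\ge T_2$. For $S<T_2$ it is at least
$N(T-T_2)^2-\frac14\int_a^b(p^2+(P')^2)\,dt$, which is positive for large $N$. So $(0,T)$ is a
global minimizer, while $\partial_3L[0]=p$ does not vanish identically on $[a,T]$.

\medskip
\noindent\emph{Example 4.} Let both orders be constant, so that (U) holds. If $\gamma_2=0$,
then $P$ vanishes on $[T_2,b]$ for every $p\in C_c^\infty(a,T_1)$. The last paragraph of
Example~3 then shows that the hypothesis $\gamma_2>0$ is needed.

Finally, let $\gamma_2>0$ and $T=b$. Choose a nonzero $p\in C_c^\infty(a,b)$ satisfying the
single linear condition $P(b)=0$, and let $L(t,x,v)=-1+p(t)v+P'(t)x$. By \eqref{eq:fubini},
$$
\J(y,S)-\J(0,b)=\int_S^b\bigl(1-p\,\D y-P'y\bigr)\,dt,
$$
which is nonnegative when $y$ and $\D y$ are uniformly small on $[a,b]$. Hence $(0,b)$ is a
local minimizer, with $\partial_3L[0]=p$ and $L[0](b)=-1$. So Theorem~\ref{thm:first} does not
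extend to $T=b$, and the inequality in Theorem~\ref{thm:integral} can be strict. By
Theorem~\ref{thm:global}, this pair is not an $r$-minimizer for any $r$.


\end{document}
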